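\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\bet}{\underline{\beta}}

\title{A Short Proof of Uniform Optimality\\
for the Unified Accelerated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadimi, Lan and Zhang proved that one accelerated gradient method, given no
problem parameters, is optimal for convex composite problems with H\"older
continuous gradient and also approaches stationarity on nonconvex ones. We give a
short proof of this theorem for the same algorithm, with the same hypotheses and
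smaller constants. The usual analysis converts H\"older continuity into an inexact
quadratic bound and then solves a nonlinear recurrence for the stepsizes. We use
the inequality $t^{1+\nu}\le\max\{t^2,t\}$ and inspect a single iteration, the one
at which the ratio of the stepsize to the iteration number is smallest. This shows
that every stepsize is at least a fixed multiple of the classical stepsize for
either smooth or nonsmooth problems. No recurrence for the stepsizes arises, and the
H\"older exponent reappears only in a final substitution.
\end{abstract}

\noindent{\bf Keywords:} uniformly optimal methods, accelerated gradient methods,
nonconvex optimization, H\"older continuity, line search

\noindent{\bf AMS subject classification:} 90C25, 90C26, 90C60

\section{Introduction}

This paper concerns the composite problem
\begin{equation}\label{nlp}
\Psi^*:=\inf_{x\in X}\{\Psi(x):=f(x)+\cX(x)\}.
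\end{equation}
The set $X\subseteq\bbr^n$ and the function $\cX:X\to\bbr$ are closed and convex.
The function $f$ need not be convex, but for some $H>0$ and $\nu\in[0,1]$ its
gradient satisfies
\begin{equation}\label{holder}
\|f'(x)-f'(y)\|\le H\|x-y\|^\nu\qquad\forall x,y\in X.
\end{equation}
For $\nu=0$ we also allow a nonsmooth convex $f$, with $f'$ a choice of
subgradient.

For convex $f$, the best possible number of first-order iterations for reaching
accuracy $\epsilon$ is of order $(H/\epsilon)^{2/(1+3\nu)}$ in high dimension
\cite{NY}. Lan \cite{Lan15} attained this order without knowledge of $\nu$ and $H$
by level methods, and Nesterov \cite{Nes15} did so by an accelerated gradient method
with line search. Ghadimi, Lan and Zhang \cite{GLZ} added a gradient or quasi-Newton
step and obtained the unified problem-parameter free accelerated gradient (UPFAG)
method. Their main result \cite[Theorem~4 and Corollary~5]{GLZ} says that UPFAG
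remains optimal for convex $f$, and that for $\nu>0$ it brings the squared norm of
the projected gradient below $\epsilon$ in
$\mathcal O(H^{1/\nu}\epsilon^{-(1+\nu)/(2\nu)})$ iterations even if $f$ is
nonconvex.

Several related methods and analyses have appeared since. Gasnikov and Nesterov
\cite{GN} studied a universal method with one projection per trial. Grimmer
\cite{Gri} extended the analysis of \cite{Nes15} to sums of H\"older smooth
functions. Nesterov \cite{Nes25} and Zoll and Grimmer \cite{ZG} replaced
\eqref{holder} by general descriptions of curvature. For convex problems one can
avoid the line search \cite{LL,RKWAC} or the target accuracy \cite{KVDG}. The method
of \cite{NGGD} handles convex and nonconvex unconstrained problems together by
one-dimensional minimization. These works concern algorithms other than UPFAG.

For an accelerated method with line search, a standard computation bounds the
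optimality gap in terms of the sum $\Lambda_N=\lambda_1+\dots+\lambda_N$ of the
stepsizes. The real work is to show that $\Lambda_N$ is large. The proofs in
\cite{Nes15,GLZ,Gri} do this in two stages. Following \cite{DGN}, they use Young's
inequality to obtain a quadratic upper bound on $f$ whose curvature is a power of the
permitted error. The permitted error is itself proportional to
$\lambda_k/\Lambda_k$, so the outcome is an implicit inequality such as
\begin{equation}\label{old}
(\Lambda_k-\Lambda_{k-1})^{\frac{1+3\nu}{1+\nu}}
\ge c\,\Lambda_k^{\frac{2\nu}{1+\nu}}.
\end{equation}
This is then solved by estimating the increments of a fractional power of
$\Lambda_k$. For sums of functions, solving the recurrence is identified in
\cite{Gri} as the primary difficulty.

We prove the theorem of \cite{GLZ} without either stage. First, we bound the
linearization error at distance $r$ by $\max\{Ar^2/2,Br\}$. The weight
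$\lambda_k/\Lambda_k$ cancels against the linear term, and acceptance in the line
search is guaranteed by two \emph{constant} thresholds. Second, we apply these
thresholds at one index, a minimizer of $\lambda_j/j$. Up to constants that depend on
the line search, this gives
\[
\lambda_k\gtrsim\min\{k/A,\ \delta/B^2\}\qquad\text{for every }k,
\]
where $\delta$ is the accuracy parameter. The two terms are the usual stepsizes of
the accelerated gradient method and of the subgradient method. Third, we choose $A$
and $B$ so that the two terms agree at $k=N$, which yields the H\"older rates. The
same error bound handles the nonconvex case.

The one-step estimates of Lemma~\ref{step} are standard \cite{AT,Tseng,Lan12}, and
the summation in Theorem~\ref{main}.b) is that of \cite{GLZ}. Error bounds with a
quadratic and a linear term go back to Lan \cite{Lan12}, and Liang and Monteiro
\cite{LM} used such a condition to cover H\"older smooth functions in their study of
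bundle methods. Grimmer \cite{Gri} deduced the rate of Nesterov's method on smooth
plus nonsmooth sums from a recurrence of type \eqref{old}; our deduction runs in the
opposite direction. What we believe to be new is the direct stepsize estimate in
Lemma~\ref{key}. No result of these papers is assumed in the proofs.

Section~\ref{sec2} records the one-step estimates and the smooth case.
Section~\ref{sec3} proves the main theorem, and Section~\ref{sec4} concludes.

\medskip\noindent{\bf Notation.}
The norm $\|\cdot\|$ is Euclidean, and $\|x\|_G^2=\langle Gx,x\rangle$ for symmetric
$G\succ0$. We write
\[
h(y,x)=f(y)+\langle f'(y),x-y\rangle+\cX(x),\qquad E(y,x)=\Psi(x)-h(y,x).
\]
The function $h(y,\cdot)$ is convex, and $h(y,\cdot)\le\Psi$ if $f$ is convex.
Integrating \eqref{holder} along a segment gives
\begin{equation}\label{err}
E(y,x)\le\frac{H}{1+\nu}\|x-y\|^{1+\nu}\qquad\forall x,y\in X.
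\end{equation}
For a starting point $x_0$ we put $\Delta=\Psi(x_0)-\Psi^*$, and $R=\|x_0-x^*\|$ when
a minimizer $x^*$ is given. Statements of \cite{GLZ} are numbered as in the preprint
of August 2015.

\section{The unified method with prescribed stepsizes}\label{sec2}

This section treats the iteration shared by the two gradient methods of \cite{GLZ}.
Start from $x^{ag}_0=x_0\in X$. Given $\alpha_k\in(0,1]$, $\lambda_k,\beta_k>0$ and
$G_k\succ0$, the accelerated step is
\begin{equation}\label{acc}
\begin{aligned}
x^{md}_k&=(1-\alpha_k)x^{ag}_{k-1}+\alpha_kx_{k-1},\\
x_k&=\argmin_{u\in X}\big\{\lambda_kh(x^{md}_k,u)+\tfrac12\|u-x_{k-1}\|^2\big\},\\
\tilde x_k&=(1-\alpha_k)x^{ag}_{k-1}+\alpha_kx_k.
\end{aligned}
\end{equation}
The local step and its projected gradient are
\begin{equation}\label{loc}
\bar x_k=\argmin_{u\in X}\big\{\beta_kh(x^{ag}_{k-1},u)
+\tfrac12\|u-x^{ag}_{k-1}\|_{G_k}^2\big\},\qquad
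g_k=\frac{x^{ag}_{k-1}-\bar x_k}{\beta_k}.
\end{equation}
The next iterate $x^{ag}_k\in X$ always satisfies
$\Psi(x^{ag}_k)\le\min\{\Psi(\tilde x_k),\Psi(\bar x_k)\}$.

\begin{lemma}\label{step}
\begin{itemize}
\item[a)] If $G_k\succeq\sigma I$, then
$\Psi(\bar x_k)\le\Psi(x^{ag}_{k-1})-\sigma\beta_k\|g_k\|^2
+E(x^{ag}_{k-1},\bar x_k)$.
\item[b)] Let $f$ be convex, let $x^*$ solve \eqref{nlp}, and assume that for some
$\delta\ge0$,
\begin{equation}\label{test1}
E(x^{md}_k,\tilde x_k)\le\frac{\alpha_k}{2\lambda_k}\|x_k-x_{k-1}\|^2+\delta\alpha_k.
\end{equation}
Then $e_k:=\Psi(x^{ag}_k)-\Psi^*-\delta$ and $d_k:=\frac12\|x_k-x^*\|^2$ satisfy
\begin{equation}\label{onestep}
e_k\le(1-\alpha_k)e_{k-1}+\frac{\alpha_k}{\lambda_k}(d_{k-1}-d_k).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Each subproblem minimizes a function $\phi$ that is $1$-strongly convex in a norm
$\|\cdot\|_G$, so its solution $u^+$ satisfies
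\begin{equation}\label{sc}
\phi(u^+)\le\phi(u)-\tfrac12\|u-u^+\|_G^2\qquad\forall u\in X.
\end{equation}
For \eqref{loc} and $u=x^{ag}_{k-1}$ this reads
$h(x^{ag}_{k-1},\bar x_k)\le\Psi(x^{ag}_{k-1})-\beta_k\|g_k\|_{G_k}^2$, which
gives~a). For b), use \eqref{test1} and the convexity of $h(x^{md}_k,\cdot)$, and
then \eqref{sc} at $u=x^*$ together with $h\le\Psi$:
\begin{align*}
\Psi(x^{ag}_k)\le\Psi(\tilde x_k)
&\le(1-\alpha_k)h(x^{md}_k,x^{ag}_{k-1})
+\frac{\alpha_k}{\lambda_k}\Big[\lambda_kh(x^{md}_k,x_k)
+\tfrac12\|x_k-x_{k-1}\|^2\Big]+\delta\alpha_k\\
&\le(1-\alpha_k)\Psi(x^{ag}_{k-1})
+\frac{\alpha_k}{\lambda_k}\big[\lambda_k\Psi^*+d_{k-1}-d_k\big]+\delta\alpha_k.
\qedhere
\end{align*}
\end{proof}

The lemma already contains the smooth result \cite[Theorem~2]{GLZ}. We include it
for completeness; it is not used later.

\begin{theorem}\label{smooth}
Let $\nu=1$, $G_k=I$, $\alpha_1=1$ and $\alpha_k<1$ for $k\ge2$. Put
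$\Gamma_k=\prod_{i=2}^k(1-\alpha_i)$.
\begin{itemize}
\item[a)] If $\Psi^*$ is finite and $\beta_1,\dots,\beta_N\le2/H$, not all with
equality, then
$\min_{k\le N}\|g_k\|^2\le\Delta/\sum_{k=1}^N\beta_k(1-H\beta_k/2)$.
\item[b)] If $f$ is convex, $x^*$ solves \eqref{nlp}, $\alpha_k\lambda_k\le1/H$, and
$w_k:=\alpha_k/(\lambda_k\Gamma_k)$ is nonincreasing, then
$\Psi(x^{ag}_N)-\Psi^*\le\Gamma_NR^2/(2\lambda_1)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{step}.a) and \eqref{err}, iteration $k$ lowers $\Psi$ by at least
$\beta_k(1-H\beta_k/2)\|g_k\|^2$, and summing gives a). In b), \eqref{err} implies
\eqref{test1} with $\delta=0$. By \eqref{onestep}, the sequence
$e_k/\Gamma_k+w_kd_k$, $k\ge1$, is nonincreasing and its first term is at most
$d_0/\lambda_1$.
\end{proof}

\section{The unified method with line search}\label{sec3}

We turn to arbitrary $\nu\in[0,1]$, with $\nu$ and $H$ unknown.
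Algorithm~\ref{alg} restates \cite[Algorithm~2]{GLZ} in the present notation.

\begin{algorithm}[H]
\caption{The UPFAG method of Ghadimi, Lan and Zhang}\label{alg}
Input: $x_0\in X$, $0<\gamma<\sigma<1$, $\gamma_1,\gamma_2\in(0,1)$ and $\delta>0$.
Put $x^{ag}_0=x_0$ and $\Lambda_0=0$.\\
For $k=1,2,\dots$:
\begin{enumerate}
\item Pick $\hat\lambda_k>0$. Try
$\eta_k=\hat\lambda_k,\ \gamma_1\hat\lambda_k,\ \gamma_1^2\hat\lambda_k,\dots$, with
\[
\lambda_k=\frac{\eta_k}{2}\Big(1+\sqrt{1+4\Lambda_{k-1}/\eta_k}\Big),\qquad
\Lambda_k=\Lambda_{k-1}+\lambda_k,\qquad\alpha_k=\frac{\lambda_k}{\Lambda_k},
\]
until the points \eqref{acc} satisfy \eqref{test1}.
\item Pick $\hat\beta_k>0$ and $G_k\succeq\sigma I$. Try
$\beta_k=\hat\beta_k,\ \gamma_2\hat\beta_k,\ \gamma_2^2\hat\beta_k,\dots$ until the
point \eqref{loc} satisfies
\begin{equation}\label{test2}
\Psi(\bar x_k)\le\Psi(x^{ag}_{k-1})-\frac{\gamma\beta_k}{2}\|g_k\|^2+\frac1k.
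\end{equation}
\item Let $x^{ag}_k$ be a point of least $\Psi$-value among $x^{ag}_{k-1}$,
$\bar x_k$ and $\tilde x_k$.
\end{enumerate}
\end{algorithm}

Two observations prepare the analysis. First, the formula in Step~1 means that
$\eta_k=\lambda_k^2/\Lambda_k=\alpha_k\lambda_k$. It also shows that $\lambda_k\to0$
as $\eta_k\to0$, and that multiplying $\eta_k$ by $\gamma_1$ multiplies $\lambda_k$
by at least $\gamma_1$.

Second, take any $\rho>0$ and apply $t^{1+\nu}\le\max\{t^2,t\}$ to $t=\|x-y\|/\rho$
in \eqref{err}. We obtain
\begin{equation}\label{AB}
E(y,x)\le\max\Big\{\frac A2\|x-y\|^2,\ B\|x-y\|\Big\}\qquad\forall x,y\in X,
\end{equation}
with
\begin{equation}\label{rho}
A=\frac{2H\rho^{\nu-1}}{1+\nu},\qquad B=\frac{H\rho^\nu}{1+\nu}.
\end{equation}
The algorithm does not depend on $\rho$, so we may choose $\rho$ at the very end.
The next lemma is the core of the proof.

\begin{lemma}\label{key}
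Let \eqref{AB} hold with some $A,B>0$.
\begin{itemize}
\item[a)] A trial in Step~1 is accepted if $\eta_k\le1/A$ and
$\lambda_k\le2\delta/B^2$. A trial in Step~2 is accepted if
$\beta_k\le(2\sigma-\gamma)\min\{1/A,\,2/(kB^2)\}$.
\item[b)] If $\hat\lambda_k\ge\lam>0$ and $\hat\beta_k\ge\bet>0$ for all $k$, then
the accepted stepsizes satisfy
\begin{align}
\beta_k&\ge\min\Big\{\bet,\ \frac{\gamma_2(2\sigma-\gamma)}{A},\
\frac{2\gamma_2(2\sigma-\gamma)}{kB^2}\Big\},\label{beta}\\
\lambda_k&\ge\min\Big\{\frac{\lam k}{2},\ \frac{\gamma_1k}{2A},\
\frac{2\gamma_1\delta}{B^2}\Big\}.\label{lambda}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
For $t,s>0$, the sum $r^2/(2t)+s$ is at least $r^2/(2t)$ and at least
$r\sqrt{2s/t}$. Hence \eqref{AB} gives
\[
E(y,x)\le\frac{\|x-y\|^2}{2t}+s\qquad\text{whenever}\quad
t\le\frac1A\quad\text{and}\quad\frac ts\le\frac2{B^2}.
\]
Since $\tilde x_k-x^{md}_k=\alpha_k(x_k-x_{k-1})$, the test \eqref{test1} is this
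inequality with $t=\eta_k$ and $s=\delta\alpha_k$, and here $t/s=\lambda_k/\delta$.
By Lemma~\ref{step}.a), the test \eqref{test2} follows from the same inequality with
$t=\beta_k/(2\sigma-\gamma)$ and $s=1/k$. This proves a).

An accepted trial either is the first of its search or follows a rejected one. By
a), this gives \eqref{beta} and shows that at every iteration $j$,
\begin{equation}\label{three}
\eta_j\ge\lam\qquad\text{or}\qquad\eta_j\ge\gamma_1/A\qquad\text{or}\qquad
\lambda_j\ge2\gamma_1\delta/B^2.
\end{equation}
Fix $k$, let $j$ minimize $\lambda_j/j$ over $1\le j\le k$, and call the minimum $m$.
Then $\Lambda_j\ge m(1+\dots+j)\ge mj^2/2$, so
\[
\eta_j=\frac{(mj)^2}{\Lambda_j}\le2m\le\frac{2\lambda_k}{k}
\qquad\text{and}\qquad\lambda_j=mj\le mk\le\lambda_k.
\]
Inserting these two bounds in \eqref{three} gives \eqref{lambda}.
\end{proof}

The following statement is \cite[Theorem~4]{GLZ}.

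\begin{theorem}\label{main}
Algorithm~\ref{alg} has the following properties for every $N\ge1$.
\begin{itemize}
\item[a)] Each line search ends after finitely many trials.
\item[b)] If $\Psi^*$ is finite, then
\begin{equation}\label{mainb}
\min_{k\le N}\|g_k\|^2\le
\frac{2\big[\Delta+\sum_{N/2<k\le N}k^{-1}\big]}{\gamma\sum_{N/2<k\le N}\beta_k}.
\end{equation}
\item[c)] If $f$ is convex and $x^*$ solves \eqref{nlp}, then, with
$\Gamma_N=\prod_{k=2}^N(1-\alpha_k)=\lambda_1/\Lambda_N$,
\begin{equation}\label{mainc}
\Psi(x^{ag}_N)-\Psi^*\le\frac{R^2}{2\Lambda_N}+\delta
=\frac{\Gamma_NR^2}{2\lambda_1}+\delta.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The trial values of $\eta_k$, $\lambda_k$ and $\beta_k$ tend to zero, so a) follows
from Lemma~\ref{key}.a). By \eqref{test2} and Step~3,
\[
\tfrac12\gamma\beta_k\|g_k\|^2\le\Psi(x^{ag}_{k-1})-\Psi(x^{ag}_k)+1/k
\qquad\text{and}\qquad\Psi^*\le\Psi(x^{ag}_k)\le\Psi(x_0).
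\]
Summing over $N/2<k\le N$ gives b). For c), multiply \eqref{onestep} by $\Lambda_k$
to get $\Lambda_ke_k+d_k\le\Lambda_{k-1}e_{k-1}+d_{k-1}$. Hence
$\Lambda_Ne_N\le d_0=R^2/2$.
\end{proof}

To obtain the rates of \cite[Corollary~5]{GLZ} it remains to choose $\rho$. Put
\[
q=\frac{1-\nu}{1+\nu}\in[0,1],\qquad
C=\frac{2}{4^q}\Big(\frac{H}{1+\nu}\Big)^{1+q}\le2H^{\frac2{1+\nu}}.
\]

\begin{corollary}\label{rates}
Let $\hat\lambda_k\ge\lam>0$ and $\hat\beta_k\ge\bet>0$ for all $k$, and let
$N\ge1$.
\begin{itemize}
\item[a)] If $\Psi^*$ is finite, then
\begin{equation}\label{ratea}
\min_{k\le N}\|g_k\|^2\le\frac{4(\Delta+1)}{\gamma}
\max\Big\{\frac{C}{\gamma_2(2\sigma-\gamma)N^{1-q}},\ \frac1{\bet N}\Big\}.
\end{equation}
\item[b)] If $f$ is convex and $x^*$ solves \eqref{nlp}, then
\begin{equation}\label{rateb}
\Psi(x^{ag}_N)-\Psi^*\le
2R^2\max\Big\{\frac{C}{\gamma_1(2\delta)^qN^{2-q}},\ \frac1{\lam N^2}\Big\}+\delta.
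\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
Given $s>0$, define $\rho$ by $H\rho^{1+\nu}/(1+\nu)=4s$. Then \eqref{rho} becomes
$A=Cs^{-q}$ and $B^2=2As$.

For a), take $s=1/N$. For $k\le N$ the third term in \eqref{beta} is at least the
second, so $\beta_k\ge\min\{\bet,\gamma_2(2\sigma-\gamma)/A\}$. The sums in
\eqref{mainb} have $\lceil N/2\rceil$ terms, each with $k\ge\lceil N/2\rceil$. Thus
the sum in the numerator is at most $1$, and \eqref{ratea} follows.

For b), take $s=2\delta/N$. For $k\le N$ the third term in \eqref{lambda} is at least
the second, so $\lambda_k\ge\frac k2\min\{\lam,\gamma_1/A\}$. Hence
$\Lambda_N\ge\frac{N^2}4\min\{\lam,\gamma_1/A\}$, and \eqref{mainc} gives
\eqref{rateb}.
\end{proof}

This completes the proof. Four remarks relate it to the statements in \cite{GLZ}.

First, nothing has been lost in the constants. With $L=q^q(H/2)^{1+q}$ and $0^0=1$,
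the counterparts of \eqref{ratea} and \eqref{rateb} derived in \cite{GLZ} are
\begin{equation}\label{theirs}
\frac{8(\Delta+1)}{\gamma\gamma_2}
\Big[\frac{8L}{(2\sigma-\gamma)N^{1-q}}+\frac1{\bet N}\Big]
\qquad\text{and}\qquad
\frac{4R^2}{\gamma_1N^{2-q}}\Big[\frac{2L}{\delta^q}+\frac1{\lam}\Big]+\delta.
\end{equation}
We have $(1+q)^{1+q}\le4^q$ on $[0,1]$, because the left side is log-convex and
equality holds at both ends. Therefore
$C/L=2\cdot4^{-q}(1+q)^{1+q}q^{-q}\le2e^{1/e}<3$, and our bounds imply
\eqref{theirs}. Since $1-q=2\nu/(1+\nu)$ and $2-q=(1+3\nu)/(1+\nu)$, for fixed line
search parameters they give the iteration counts
\[
\mathcal O\Big(H^{\frac1\nu}\Big[\frac{\Delta+1}{\epsilon}\Big]^{\frac{1+\nu}{2\nu}}
+\frac{\Delta+1}{\bet\epsilon}\Big)
\qquad\text{and}\qquad
\mathcal O\Big(\Big[\frac{HR^{1+\nu}}{\epsilon}\Big]^{\frac2{1+3\nu}}
+\frac{R}{\sqrt{\lam\epsilon}}\Big).
\]
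The first is for $\min_k\|g_k\|^2\le\epsilon$ when $\nu>0$. The second is for
$\Psi(x^{ag}_N)-\Psi^*\le\epsilon$ when $f$ is convex and $\delta=\epsilon/2$.

Second, we have corrected two misprints in the preprint, in each case to what its own
proof establishes. Both corrections are necessary.
\begin{itemize}
\item Theorem~4.c) there is printed with $\Psi$ convex in place of $f$ convex. Take
$X=\bbr$, $f(x)=-x^2/2$, $\cX(x)=x^2$, $x_0=1$ and $G_1=1$. Then \eqref{test1} holds
for every $\lambda_1$, while $\tilde x_1=(1+\lambda_1)/(1+2\lambda_1)$ and
$\bar x_1=(1+\beta_1)/(1+2\beta_1)$ exceed $1/2$. The gap at $N=1$ exceeds $1/8$, so
\eqref{mainc} fails for large $\lambda_1$ and small $\delta$.
\item The first bound in \eqref{theirs} is printed without the factor $1/\gamma$.
Take $X=\bbr$, $f(x)=x^2/2$, $\cX=0$, $x_0=1$, $G_k=1$, $\sigma=\gamma_2=1/2$,
$\gamma=1/N$ and $\hat\beta_k=2$, with $N$ large. For $k\le N$ choose $\hat\lambda_k$
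so that the first trial has $\lambda_k=t^{N+1-k}$, where $0<t<1$. These first trials
are accepted in both searches, and $g_k=x^{ag}_{k-1}=-\bar x_k$. As $t\to0$ we have
$\alpha_k\to1$ and $\tilde x_k\to1$, so $\min_{k\le N}|g_k|\to1$. The printed bound
is $\mathcal O(1/N)$, uniformly in $t$.
\end{itemize}

Third, the proof also covers the warm start $\hat\lambda_k=\eta_{k-1}$,
$\hat\beta_k=\beta_{k-1}$ suggested in \cite{GLZ}, for which fixed positive lower
bounds are not known in advance. Put $\lam=\hat\lambda_1$ and $\bet=\hat\beta_1$. If
the first trial of Step~1 is accepted at iteration $j\ge2$, then $\eta_j=\eta_{j-1}$
and $\lambda_j=\sqrt{\eta_j\Lambda_j}\ge\lambda_{j-1}$, so \eqref{three} passes from
$j-1$ to $j$. The same induction applies to \eqref{beta}, whose right side is
nonincreasing in $k$. Thus Corollary~\ref{rates} holds unchanged.

Finally, Lemma~\ref{key} and Theorem~\ref{main} use no smoothness other than
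\eqref{AB}. For convex $f$ they give
\[
\Psi(x^{ag}_N)-\Psi^*\le R^2\max\Big\{\frac2{\lam N^2},\
\frac{2A}{\gamma_1N^2},\ \frac{B^2}{2\gamma_1\delta N}\Big\}+\delta
\]
for every admissible pair $A,B$. Suppose, for instance, only that
$\|f'(x)-f'(y)\|\le\omega$ whenever $\|x-y\|\le\rho$. Subdividing a segment of length
$r$ gives
$E\le\omega\int_0^r\lceil t/\rho\rceil\,dt\le\omega\max\{r^2/\rho,r\}$, so we may
take $A=2\omega/\rho$ and $B=\omega$. The same proof therefore applies to any modulus
of continuity, and in particular to sums of functions with different H\"older
exponents. Guarantees of this kind for other universal methods are due to
\cite{Gri,Nes25,ZG}.

\section{Concluding remarks}\label{sec4}

The rates of the UPFAG method for all $\nu\in[0,1]$ follow from one estimate in
which $\nu$ does not appear. Apart from the initial guess, the line search never
settles much below the smaller of a smooth and a nonsmooth stepsize, and this holds
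for every scale $\rho$ at once. The argument allows constraints, composite terms and
quasi-Newton matrices, and it needs no boundedness of the iterates. We have not
treated the level methods of \cite{GLZ}, whose convex analysis does not rest on
stepsize estimates.

\end{document}
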